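\documentclass[a4paper,oneside,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\pf}{\noindent\textbf{Proof}: }
\newcommand{\epf}{\hfill$\Box$\bigskip}

\begin{document}

\title{A short proof of the connection between discrete and continuous
state constraints: the scalar deterministic case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We consider a scalar optimal control problem
with the state constraint $X(t)\geq0$. The dynamics are Lipschitz in the
state, bi-Lipschitz in the control, and bounded and controllable at the
boundary point; the costs are uniformly continuous on bounded sets. S.~Yang's
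near-optimality theorem says that imposing the constraint only on a fine
time grid changes the optimal cost by an arbitrarily small amount. We give a
short, self-contained proof, which rests on one explicit correction: on an
initial interval, the control is replaced by its maximum with a constant.
For Lipschitz costs the error is of first order in the mesh. For strictly
increasing costs that do not involve the control, the optimal trajectories,
when they exist, converge at the same rate. A linear quadratic example shows
that both rates are exact.

\medskip
\noindent\textbf{Keywords}: state constraints; near-optimal control;
neighbouring feasible trajectories.

\medskip
\noindent\textbf{MSC2010}: 49M25, 34H05, 49N10.

\section{Introduction}

Necessary conditions for control problems with state constraints go back to
the 1960s, notably to A.Ya.~Dubovitskii and A.A.~Milyutin \cite{DM65}.
Accounts of the theory that followed are given by Frankowska \cite{F10} and
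Vinter \cite{V00}. When exact minimizers are hard to find or do not exist, it
is natural to look for controls of almost minimal cost; for this
near-optimal point of view, see Zhou \cite{Z95}.

The state in this paper is a real function governed by
\begin{equation}\label{in-ode}
X(t)=x_0+\int_0^t b(X(r),u(r))\,dr,
\end{equation}
and a control $u$ is charged the cost
\begin{equation}\label{in-cost}
J(u)=\int_0^T f(X(t),u(t))\,dt+\Psi(X(T)).
\end{equation}
The original problem requires
\begin{equation}\label{in-cont}
X(t)\geq0,\qquad 0\leq t\leq T.
\end{equation}
The multiplier of such a constraint is a measure, which makes the maximum
principle awkward to apply. Yang \cite{Y17} therefore replaced
(\ref{in-cont}) by the finitely many conditions
\begin{equation}\label{in-disc}
X(t_i)\geq0,\qquad 0=t_0<t_1<\cdots<t_n=T.
\end{equation}
The main theorem of that paper \cite[Theorem 3.5]{Y17} states that, under the
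assumptions recalled in Section 2, the optimal cost under (\ref{in-disc})
approximates the optimal cost under (\ref{in-cont}). Its proof uses the
connectedness of reachable sets, an induction over the nodes with four cases
at each node, and an approximation by step controls.

We prove this theorem by the following idea. The assumptions make $b$
monotone in $u$, say increasing, and provide a value $w$ with $b(0,w)\geq0$.
Given a control $u$ whose trajectory stays above $-\varepsilon$, we use
$\max(u,w)$ until the total amount added to $u$ reaches a fixed multiple of
$\varepsilon$, and we use $u$ afterwards. Before the switch, the new
trajectory cannot cross zero. After the switch, it lies at least
$\varepsilon$ above the old one. Both facts are read off from the variation
of constants formula, and the theorem follows because the control has moved
by only $O(\varepsilon)$ in $L^1$.

The closest related works are those on neighbouring feasible trajectories.
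Pushing a trajectory inward by an amount proportional to its violation of the
constraint, and then resuming the old control, is an idea of that literature;
see Soner \cite{S86}, Rampazzo and Vinter \cite{RV99}, and especially Bettiol,
Bressan and Vinter \cite{BBV10}, who obtain linear $W^{1,1}$ estimates for one
smooth constraint. Those results hold in any dimension. They require a
strictly inward pointing velocity, and their constructions are local and are
repeated on successive time intervals; the introduction of \cite{CKR21}
describes the scheme. They offer another route to Yang's theorem, provided
that the case without a strictly inward velocity is treated separately. What
we add is the correction $\max(u,w)$ with its stopping rule. It is made once
for the whole of $[0,T]$ and needs no localization, no smallness of
$\varepsilon$ and no strict inequality for $b(0,w)$. First-order estimates for
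a different approximation, in which the dynamics are also discretized, were
proved by Dontchev and Hager \cite{DH01} under coercivity and independence
conditions. None of the cited results is used in our proofs.

The paper is arranged as follows. Section 2 states the problem and the
assumptions. Section 3 proves the near-optimality theorem and then the
convergence of optimal trajectories for monotone costs. Section 4 tests the
estimates on a linear quadratic (LQ) problem. Appendix A, which the main
proof does not need, removes the bi-Lipschitz and controllability assumptions
when the running cost is bounded.

\section{The optimal control problem}

We work in the setting of \cite[Section 3]{Y17}: the state and the control are
scalar, and the constraint set is $[0,+\infty)$. Fix $T>0$ and a nonempty
interval $U\subset\mathbb{R}$, not necessarily closed. Put
$\mathcal{U}=L^2(0,T;U)$, and let $\|\cdot\|_1$ be the norm of $L^1(0,T)$. The
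state equation is
\begin{equation}\label{ode}
\dot X(t)=b(X(t),u(t))\quad\text{for a.e. }t\in[0,T].
\end{equation}
Its solution with $X(0)=x_0$ is written $X^u$, and $J(u)$ is given by
(\ref{in-cost}) with $X=X^u$. We take $x_0\geq0$, since otherwise no control
satisfies (\ref{in-cont}) or (\ref{in-disc}).

Throughout, $b:\mathbb{R}\times U\to\mathbb{R}$ is continuous, and
$f:\mathbb{R}\times U\to\mathbb{R}$ and $\Psi:\mathbb{R}\to\mathbb{R}$ are
uniformly continuous on bounded subsets of their domains. The four conditions
below are Assumptions 2.1, 2.2, 2.4 and 2.6 of \cite{Y17}. The
differentiability assumed there will not be needed.

\begin{assumption}\label{a-lip}
For some $c\geq0$, we have $|b(x,u)-b(y,u)|\leq c|x-y|$ for all
$x,y\in\mathbb{R}$ and $u\in U$.
\end{assumption}

\begin{assumption}\label{a-bdd}
$\displaystyle\sup_{u\in\mathcal{U}}\int_0^T|b(0,u(t))|^2dt<\infty$.
\end{assumption}

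\begin{assumption}\label{a-bi}
For some $c_1,c_2>0$ and all $x\in\mathbb{R}$, $u,v\in U$,
\[
c_1|v-u|\leq|b(x,v)-b(x,u)|\leq c_2|v-u|.
\]
\end{assumption}

\begin{assumption}\label{a-ctrl}
Whenever $0\leq s\leq t\leq T$, there are two controls whose solutions
$X_1,X_2$ of (\ref{ode}), started from $0$ at time $s$, satisfy
$X_1(t)\leq0\leq X_2(t)$.
\end{assumption}

\begin{remark}\label{r-norm}\rm
Constant controls in Assumption \ref{a-bdd} give
$B:=\sup_{u\in U}|b(0,u)|<\infty$. With Assumption \ref{a-lip}, this makes
(\ref{ode}) uniquely solvable. Under Assumption \ref{a-bi}, the length of $U$
is at most $2B/c_1$. Moreover, the quotient $(b(x,v)-b(x,u))/(v-u)$ is
continuous and nonzero on the convex set
$\{(x,u,v)\in\mathbb{R}\times U^2:u<v\}$, so it has one sign. Changing $u$
into $-u$ if necessary, we may and do assume that
\begin{equation}\label{mono}
b(x,v)-b(x,u)\geq c_1(v-u)\qquad\text{whenever }v\geq u.
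\end{equation}
\end{remark}

Let $\mathcal{A}$ be the set of $u\in\mathcal{U}$ with $X^u\geq0$ on $[0,T]$.
Following \cite{Y17}, we call the minimization of $J$ over $\mathcal{A}$ the
problem \textbf{OCSC}. Its value is $V=\inf_{\mathcal{A}}J$.

\section{From discrete to continuous state constraints}

We compare \textbf{OCSC} with the discrete problems first in value, and then
in trajectory.

\subsection{Near-optimality of the discrete problem}

For a division $\pi=\{0=t_0<\cdots<t_n=T\}$, write
\[
h=\max_i(t_i-t_{i-1}),\qquad
\mathcal{A}_\pi=\{u\in\mathcal{U}:X^u\geq0\text{ on }\pi\},\qquad
V_\pi=\inf_{\mathcal{A}_\pi}J.
\]
Since $\mathcal{A}\subset\mathcal{A}_\pi$, we always have $V_\pi\leq V$.

\begin{definition}\label{def}
The discrete problems are near-optimal for \textbf{OCSC} if for each
$\delta\in(0,1)$ some division $\pi$ satisfies $|V_\pi-V|\leq\Theta(\delta)$,
where $\Theta(\delta)\to0$ as $\delta\to0$.
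\end{definition}

This is \cite[Definition 3.1]{Y17}, where optimal controls
$\bar u\in\mathcal{A}$ and $\tilde u\in\mathcal{A}_\pi$ are taken as given, so
that $V=J(\bar u)$ and $V_\pi=J(\tilde u)$. Working with the infima also
covers the case in which they are not attained.

We begin with two forms of the variation of constants formula. Put
$K=e^{cT}$.

\begin{lemma}\label{l-voc}
Let Assumptions \ref{a-lip} and \ref{a-bdd} hold, and let
$0\leq s\leq t\leq T$. Every solution $X$ of (\ref{ode}) satisfies
\begin{equation}\label{voc1}
X(t)=k(s,t)X(s)+\int_s^t k(r,t)\,b(0,u(r))\,dr,
\end{equation}
and any two controls $u,v\in\mathcal{U}$ satisfy
\begin{equation}\label{voc2}
X^v(t)-X^u(t)=\int_0^t k(r,t)\big[b(X^u(r),v(r))-b(X^u(r),u(r))\big]\,dr.
\end{equation}
In each formula the kernel $k$ depends on the controls and solutions
involved, and $K^{-1}\leq k\leq K$.
\end{lemma}

\pf By Assumption \ref{a-lip}, $b(X,u)-b(0,u)=aX$ for a measurable function
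$a$ with $|a|\leq c$. Thus $\dot X=aX+b(0,u)$, and (\ref{voc1}) holds with
$k(r,t)=\exp\int_r^t a$. In the same way, $D=X^v-X^u$ solves
$\dot D=aD+b(X^u,v)-b(X^u,u)$, $D(0)=0$, with another such function $a$. This
gives (\ref{voc2}). \epf

Using (\ref{voc1}) first with $s=0$, and then with $s$ the last node not
exceeding $t$, we get
\begin{equation}\label{bounds}
|X^u|\leq R:=K(x_0+BT)\quad(u\in\mathcal{U}),\qquad\qquad
X^u\geq-KBh\quad(u\in\mathcal{A}_\pi).
\end{equation}
The next lemma is the heart of the proof.

\begin{lemma}\label{l-rep}
Let Assumptions \ref{a-lip}--\ref{a-ctrl} hold. If $\varepsilon\geq0$,
$u\in\mathcal{U}$ and $X^u\geq-\varepsilon$ on $[0,T]$, then there is
$v\in\mathcal{A}$ with
\[
\|v-u\|_1\leq\frac{K\varepsilon}{c_1},\qquad\qquad
\max_{[0,T]}|X^v-X^u|\leq\frac{K^2c_2\,\varepsilon}{c_1}.
\]
\end{lemma}

\pf There is $w\in U$ with $b(0,w)\geq0$. Otherwise, by (\ref{voc1}), every
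solution with $X(0)=0$ would have $X(T)<0$, contrary to Assumption
\ref{a-ctrl}. Let $\tau$ be the largest $t\in[0,T]$ for which
$\int_0^t(w-u(r))^+dr\leq K\varepsilon/c_1$, and set
\[
v=\max(u,w)\ \text{ on }[0,\tau],\qquad v=u\ \text{ on }(\tau,T].
\]
Then $v\in\mathcal{U}$, $v\geq u$ and $\|v-u\|_1\leq K\varepsilon/c_1$, with
equality if $\tau<T$. The bound on $X^v-X^u$ follows from (\ref{voc2}) and
Assumption \ref{a-bi}. It remains to see that $X^v\geq0$.

If $t\leq\tau$, then $b(0,v)\geq b(0,w)\geq0$ on $[0,t]$, so (\ref{voc1}) with
$s=0$ gives $X^v(t)\geq0$. If $t>\tau$, then (\ref{voc2}) and (\ref{mono})
give
\[
X^v(t)\geq X^u(t)+\frac{c_1}{K}\,\|v-u\|_1=X^u(t)+\varepsilon\geq0.
\]
\epf

\begin{theorem}\label{th-main}
Let Assumptions \ref{a-lip}--\ref{a-ctrl} hold. For every $\delta>0$, every
division $\pi$ of sufficiently small mesh $h$ satisfies
\[
0\leq V-V_\pi\leq\delta.
\]
In particular, the discrete problems are near-optimal for \textbf{OCSC}, with
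$\Theta(\delta)=\delta$. If $f$ and $\Psi$ are Lipschitz on bounded sets, then
$V-V_\pi\leq Ch$ for every $\pi$, with $C$ independent of $\pi$.
\end{theorem}

\pf The functions $f$ and $\Psi$ are uniformly continuous on the bounded sets
$[-R,R]\times U$ and $[-R,R]$, hence bounded there. As the constant control
$w$ lies in $\mathcal{A}$ by (\ref{voc1}), both values are finite. Given
$\eta>0$, there is $L$ such that on these sets
\[
|f(x,p)-f(y,q)|\leq\eta+L(|x-y|+|p-q|),\qquad
|\Psi(x)-\Psi(y)|\leq\eta+L|x-y|;
\]
uniform continuity covers nearby points, and boundedness covers the others.

Let $u\in\mathcal{A}_\pi$. By (\ref{bounds}), Lemma \ref{l-rep} applies with
$\varepsilon=KBh$. The resulting control $v\in\mathcal{A}$ satisfies
\[
V\leq J(v)\leq J(u)+(T+1)\eta+LMh,\qquad
M:=\frac{K^2B}{c_1}\big(1+(T+1)Kc_2\big).
\]
Taking the infimum over $u$ gives $V-V_\pi\leq(T+1)\eta+LMh$. Now choose
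$\eta=\delta/(2T+2)$, and then $h$ with $LMh\leq\delta/2$. In the Lipschitz
case we may take $\eta=0$. \epf

\begin{remark}\rm
Lemma \ref{l-rep} takes the place of \cite[Lemmas 3.3 and 3.4]{Y17}. It gives
a linear bound where the bound there is a square root, and it restores the
constraint at all times rather than at the nodes only. It also turns an
optimal control of the discrete problem, by an explicit formula, into an
admissible control for \textbf{OCSC} of cost at most $V+\delta$.
\end{remark}

\subsection{Limit of the optimal trajectories}

The same lemma yields the convergence result \cite[Theorem 3.7]{Y17}, with a
rate. The idea of taking the minimum of two trajectories comes from the proof
given there.

\begin{theorem}\label{th-lim}
Let Assumptions \ref{a-lip}--\ref{a-ctrl} hold, and let $f$ be independent of
$u$. Suppose that $f$ is strictly increasing and $\Psi$ is nondecreasing on an
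interval containing the values of all the trajectories $X^u$. If $\bar u$
minimizes $J$ over $\mathcal{A}$ and $\tilde u$ minimizes $J$ over
$\mathcal{A}_\pi$, then
\[
0\leq X^{\bar u}(t)-X^{\tilde u}(t)\leq\frac{K^3Bc_2}{c_1}\,h,
\qquad 0\leq t\leq T.
\]
\end{theorem}

\pf For $u,v\in\mathcal{U}$, let $z=u$ where $X^u\leq X^v$, and $z=v$
elsewhere. The function $Z=\min(X^u,X^v)$ is absolutely continuous. At almost
every time, it has the same derivative as any of the two trajectories that it
touches at that time, because the difference has an extremum there. Hence
$Z=X^z$.

If $u$ and $v$ both lie in $\mathcal{A}$, or both in $\mathcal{A}_\pi$, then so
does $z$. If $X^v<X^u$ at some time, then this holds on an interval, and
$J(z)<J(u)$. Therefore, in either problem, an optimal trajectory lies below
every admissible one.

Let $v\in\mathcal{A}$ be obtained from $\tilde u$ by Lemma \ref{l-rep} with
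$\varepsilon=KBh$. Since $\bar u\in\mathcal{A}_\pi$, we conclude that
\[
X^{\tilde u}\leq X^{\bar u}\leq X^v\leq X^{\tilde u}+\frac{K^3Bc_2}{c_1}\,h.
\]
\epf

\section{An LQ example}

We now check that the order $h$ in Theorems \ref{th-main} and \ref{th-lim}
cannot be improved. Take $T=1$, $U=[-1,1]$ and
\[
X^u(t)=\int_0^tu(r)\,dr,\qquad
J(u)=\int_0^1\big(X^u(t)+1\big)^2dt+\big(X^u(1)+1\big)^2.
\]
Assumptions \ref{a-lip}--\ref{a-ctrl} hold. All trajectories stay in $[-1,1]$,
where $(x+1)^2$ is Lipschitz and strictly increasing.

\medskip
\textbf{Step 1:} We solve the two problems. For \textbf{OCSC}, the control
$\bar u=0$ is optimal and $V=2$. Let $\pi$ be the uniform division of mesh
$h=1/n$. Every $u\in\mathcal{A}_\pi$ satisfies
$X^u(t)\geq-\operatorname{dist}(t,\pi)$. Equality holds for all $t$ exactly
when $u$ is the control $\tilde u$ equal to $-1$ on the first half of each
cell and to $1$ on the second half. So $\tilde u$ is the unique optimal
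control, and
\[
V_\pi=1+2n\int_0^{h/2}(1-s)^2ds=2-\frac h2+\frac{h^2}{12}.
\]

\textbf{Step 2:} We compare the solutions. By Step 1,
\[
V-V_\pi=\frac h2-\frac{h^2}{12},\qquad
\max_{[0,1]}\big(X^{\bar u}-X^{\tilde u}\big)=\frac h2,
\]
so both rates are exact. The optimal controls do not converge in $L^1$, since
$\|\tilde u-\bar u\|_1=1$ for every $n$.

\medskip
\textbf{Step 3:} Replace $U$ by $(-1,1)$. The assumptions still hold and
$\bar u$ is still optimal. The controls $\lambda\tilde u$ with
$\lambda\uparrow1$ show that $V_\pi$ is unchanged, but it is no longer
attained. Thus the existence of discrete minimizers does not follow from the
assumptions, which is why Theorem \ref{th-main} is stated for the infima.

\appendix

\section{Near-optimality without monotonicity in the control}

In \cite[Remark 3.6]{Y17} it is noted that Assumption \ref{a-bi} can be
dropped if $f$ is independent of $u$, or if $b$ and $f$ are linear in $u$. A
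variant of Lemma \ref{l-rep} gives a more general statement. It is closer to
the construction of \cite{BBV10}, in that an inward velocity is used on a set
of times whose measure is proportional to the violation. We use the convention
$\inf\emptyset=+\infty$.

\begin{theorem}\label{th-app}
Let Assumptions \ref{a-lip} and \ref{a-bdd} hold, and let $f$ be bounded and
uniformly continuous on $[-R,R]\times U$. For every $\delta>0$, every division
of sufficiently small mesh satisfies $V_\pi\leq V\leq V_\pi+\delta$.
\end{theorem}

\pf Lemma \ref{l-voc} and (\ref{bounds}) remain available.

\textbf{Case 1:} $b(0,\cdot)\leq0$ on $U$. By (\ref{voc1}), a trajectory that
is negative at some time is negative at the node $T$. Hence
$\mathcal{A}_\pi=\mathcal{A}$ and $V_\pi=V$.

\textbf{Case 2:} $\beta:=b(0,w)>0$ for some $w\in U$. Put $\varepsilon=KBh$,
with $h$ so small that $4c\varepsilon\leq\beta$. For $u\in\mathcal{A}_\pi$, let
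\[
E=\{t:X^u(t)<0,\ b(0,u(t))<0\}.
\]
Let $\tau$ be the largest $t\in[0,T]$ for which $E\cap[0,t]$ has measure at
most $2K\varepsilon/\beta$. Set $v=w$ on $E\cap[0,\tau]$ and $v=u$ elsewhere.
On $E$ we have $|X^u|\leq\varepsilon$, and therefore
$\beta/2\leq b(X^u,w)-b(X^u,u)\leq3B$. By (\ref{voc2}),
\[
0\leq X^v-X^u\leq\frac{6BK^2\varepsilon}{\beta}\ \text{ on }[0,T],\qquad
X^v\geq X^u+\varepsilon\geq0\ \text{ on }(\tau,T].
\]
Suppose that $X^v(t)<0$ for some $t\leq\tau$, and let $s$ be the last zero of
$X^v$ before $t$. On $(s,t]$ we have $X^u\leq X^v<0$, so $b(0,v)\geq0$ there by
the choice of $v$. Then (\ref{voc1}) gives $X^v(t)\geq0$, a contradiction.
Hence $v\in\mathcal{A}$.

The controls $u$ and $v$ agree outside a set of measure $O(h)$, and their
trajectories differ by $O(h)$, with constants independent of $u$ and $\pi$.
Since $f$ is bounded and $f,\Psi$ are uniformly continuous on the sets in
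question, $J(v)\leq J(u)+\delta$ for all $u\in\mathcal{A}_\pi$ once $h$ is
small. Taking the infimum over $u$ finishes the proof. \epf

The condition on $f$ holds if $f$ is independent of $u$, and it holds for any
$f$ of Section 2 if $U$ is bounded. If $U$ is unbounded and $b$ is affine in
$u$, then the bounded function $b(0,\cdot)$ is constant. Under Assumption
\ref{a-ctrl} this constant is zero by (\ref{voc1}), and Case 1, which does not
use the condition on $f$, applies. So both cases of \cite[Remark 3.6]{Y17} are
covered.

\end{document}
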